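# A Projection Method for Monotone Structured Variational Inequalities without Lagrange Multipliers, with Linear Convergence for Semialgebraic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Projection methods for monotone structured variational inequalities are usually proved to converge under the assumption that a Lagrange multiplier exists. We give a parameter-free method that dispenses with this assumption. It accesses the sets and mappings only through projections and function values. For continuous monotone mappings and consistent constraints in finite dimensions, all cluster points of the primal iterates are solutions, and a cluster point exists exactly when the problem is solvable. If a multiplier exists, the whole primal-dual sequence converges. If the sets and mappings are semialgebraic and the problem is solvable, the primal sequence converges to a solution R-linearly in the number of projections and evaluations, in exact arithmetic, even with a duality gap or an unbounded solution set. The convergence factor depends only on the dimensions and on the number and degrees of the defining polynomials.

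**Keywords**—variational inequalities, monotone mapping, constraint qualification, semialgebraic data, linear convergence.

## I. Introduction

Given a closed convex set $C$ and a mapping $T$ on $C$, the variational inequality VI$(T,C)$ asks for a point $x^*\in C$ with

$$(x-x^*)^\top T(x^*)\ge 0,\quad \forall x\in C. \tag{1}$$

The general theory can be found in [2].

This paper concerns the structured problem VI$(F,\Omega)$, in which

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\quad \Omega=\{u\in X\times Y\mid Ax+By=b\}.$$

Here $X\subseteq R^n$ and $Y\subseteq R^m$ are nonempty closed convex sets, $f$ and $g$ are continuous and monotone, and $b\in R^r$. Projections onto $X$ and $Y$ are available, but the projection onto $\Omega$ is not. The usual remedy is to introduce a multiplier $\lambda$ and solve VI$(Q,W)$, where

$$w=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-A^\top\lambda\\ g(y)-B^\top\lambda\\ Ax+By-b\end{pmatrix},\quad W=X\times Y\times R^r. \tag{2}$$

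Let $W^*$ be its solution set. If $(u^*,\lambda^*)\in W^*$, then $u^*$ solves VI$(F,\Omega)$. The converse needs a constraint qualification, and it fails already for a $2\times2$ semidefinite program (Problem 4.1).

The main theorem of Sun and Liu [1, Theorem 3.2] states that their descent-projection method converges to a point of $W^*$, provided $W^*\neq\emptyset$. The same hypothesis underlies the alternating direction method [3], Tseng's method [4], projective splitting for continuous operators [5], and recent parameter-free methods [6], when they are applied to this problem.

Less is known when $W^*=\emptyset$. For convex programs without a duality gap, Ryu, Liu and Yin [7] obtain asymptotic feasibility and optimality results for the alternating direction method. Andrews, Carpentier and Taylor [8] show that augmented Lagrangian iterates approach the solutions of the closest feasible problem under a condition on recession directions. Penalty schemes approach a bounded solution set [9,10], or converge under additional conditions on the constraints [11,12]. Classical regularized penalty methods couple their parameters through a known error-bound exponent [13], and facial reduction [14] works with the faces of $X\times Y$. Linear rates for the gap function are available from cutting-plane methods when the feasible set is bounded, has an interior and has a separation oracle [15,16].

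We propose one method that accesses $X,Y,f,g$ exactly as in [1], has no problem-dependent parameter, and has the following properties when $\Omega\ne\emptyset$.

1. Every cluster point of $\{u^k\}$ solves VI$(F,\Omega)$, and a cluster point exists if and only if VI$(F,\Omega)$ is solvable. If $W^*\neq\emptyset$, then $\{w^k\}$ converges to a point of $W^*$, which is the conclusion of [1] (Theorem 3.1).
2. If $X,Y,f,g$ are semialgebraic and VI$(F,\Omega)$ is solvable, then after $N$ projections and evaluations the current iterate is within $C\kappa^N$ of a fixed solution. The factor $\kappa<1$ depends only on the dimensions and on the number and degrees of the defining polynomials (Theorem 3.2).

The second statement covers every solvable linear, convex quadratic, second-order cone and semidefinite program. It needs no multiplier, strong duality, Lipschitz constant, known error bound or bounded solution set. To our knowledge, neither this linear rate nor the existence of a cluster point under solvability alone was previously established for a method of this kind.

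The ingredients are classical: Tikhonov regularization [17] with a quadratic penalty [13], the ellipsoid method [15,18], and the growth properties of semialgebraic functions [19,20]. What is new is the rule for selecting the regularization and penalty parameters, together with the guarantees it yields.

Section II collects the tools. Section III states the method and proves both theorems. Section IV works out an example and shows that for general convex sets no method can guarantee convergence of the whole sequence. Section V concludes.

## II. Preliminaries

Write $U=X\times Y$, $M=(A,B)$ and $d=n+m$, with $n,m\ge1$. The projection $P_U$ is nonexpansive and satisfies

$$(c-P_U(c))^\top(u-P_U(c))\le0,\quad\forall c\in R^d,\ u\in U. \tag{3}$$

An *oracle call* is one projection onto $U$ or one evaluation of $F$. All computations are in exact real arithmetic.

Inconsistent constraints cause no extra work, so we allow them. Let $\bar\Omega$ be the possibly empty set of minimizers of $\|Mu-b\|$ over $U$, and let $S$ be the solution set of VI$(F,\bar\Omega)$. **If $\Omega\ne\emptyset$, then $\bar\Omega=\Omega$ and $S$ is the solution set of the original problem.** A point $v\in U$ belongs to $\bar\Omega$ if and only if

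$$(u-v)^\top M^\top(Mv-b)\ge0,\quad\forall u\in U. \tag{4}$$

**Lemma 2.1.** [2, Section 2.3] Let $T$ be continuous and monotone on a nonempty closed convex set $C$. A point $x\in C$ solves VI$(T,C)$ if and only if $(x'-x)^\top T(x')\ge0$ for all $x'\in C$. The solution set is closed and convex. It is a singleton if $T$ is strongly monotone.

**Lemma 2.2.** [17] In the setting of Lemma 2.1, suppose that VI$(T,C)$ is solvable, and let $x^\dagger$ be the solution nearest to a given point $x^0$. For $\varepsilon>0$, let $x_\varepsilon$ solve VI$(T+\varepsilon(\cdot-x^0),C)$. Then $\|x_\varepsilon-x^0\|\le\|x^\dagger-x^0\|$, and $x_\varepsilon\to x^\dagger$ as $\varepsilon\downarrow0$.

*Proof.* Adding the inequalities that define $x_\varepsilon$ and $x^\dagger$ and using monotonicity gives $(x_\varepsilon-x^0)^\top(x_\varepsilon-x^\dagger)\le0$. This implies the bound. Every cluster point is a solution by continuity and is no farther from $x^0$ than $x^\dagger$, so it equals $x^\dagger$. ∎

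**Definition 2.1.** A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. The *data are semialgebraic* if $X$, $Y$ and the graphs of $f$ and $g$ are. Their *format* consists of $n,m,r$ and the number and degrees of the polynomials in such a description.

The format does not involve the coefficients of these polynomials or the entries of $A,B,b$. The method is given neither the description nor the format.

**Lemma 2.3.** [19,20] Let the graph of $\varphi:(0,a)\to R$ be defined by a first-order formula built from real polynomial equations and inequalities. Then either $\varphi$ vanishes near $0$, or

$$\varphi(t)=c\,t^{\alpha}(1+o(1))\quad (t\downarrow0),\qquad c\ne0.$$

The exponent $\alpha$ lies in a finite set of rationals that depends on the form of the formula, including the degrees, but not on the coefficients.

Indeed, quantifier elimination places the graph in the zero set of a nonzero polynomial whose degree is bounded independently of the coefficients. The exponent is then read from the Newton polygon of that polynomial.

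**Lemma 2.4.** [18, Chapter 3] Let $d\ge2$, let $E$ be positive definite, and let $v\ne0$. Put $\mathcal E(c,E)=\{u\mid (u-c)^\top E^{-1}(u-c)\le1\}$ and

$$c^+=c-\frac{Ev}{(d+1)\sqrt{v^\top Ev}},\qquad E^+=\frac{d^2}{d^2-1}\Big(E-\frac{2}{d+1}\frac{Evv^\top E}{v^\top Ev}\Big). \tag{5}$$

Then $E^+$ is positive definite, and $\mathcal E(c^+,E^+)$ contains $\{u\in\mathcal E(c,E)\mid v^\top(u-c)\le0\}$. Its volume is at most $\exp(-1/(2d+2))$ times that of $\mathcal E(c,E)$.

The only standing hypotheses are the following.

**Assumptions.**

- $X$ and $Y$ are nonempty, closed and convex, and the projections onto them can be evaluated.
- $f$ and $g$ are continuous and monotone on $X$ and $Y$, respectively.

## III. Algorithm and convergence

Fix $u^0\in U$ and put $w^0=(u^0,0)$. For $0<\delta\le\varepsilon\le1/4$ define

$$F_\varepsilon(u)=F(u)+\varepsilon(u-u^0),\qquad H(u)=F_\varepsilon(u)+\delta^{-1}M^\top(Mu-b).$$

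The mapping $H$ is strongly monotone with modulus $\varepsilon$, so VI$(H,U)$ has a unique solution $u(\varepsilon,\delta)$.

For $c\in R^d$, let $z=P_U(c)$ and $\bar z=P_U(z-H(z))$. Let $\nu=(c-z)/\|c-z\|$ if $c\ne z$, and $\nu=0$ otherwise. The search direction and the residual are

$$v(c)=H(z)+(1+\|H(z)\|)\nu,\qquad e(c)=z-\bar z-H(z)+H(\bar z).$$

**Lemma 3.1.** Let $\tilde u=u(\varepsilon,\delta)$. Then $e(\tilde u)=0$, and for every $c\in R^d$,

$$(c-\tilde u)^\top v(c)\ge\varepsilon\|z-\tilde u\|^2+\|c-z\|, \tag{6}$$

$$\varepsilon\|\bar z-\tilde u\|\le\|e(c)\|. \tag{7}$$

*Proof.* For $c=\tilde u$ we have $z=\bar z=\tilde u$, so $e(\tilde u)=0$. Strong monotonicity and the definition of $\tilde u$ give

$$(u-\tilde u)^\top H(u)\ge\varepsilon\|u-\tilde u\|^2,\quad\forall u\in U. \tag{8}$$

Hence $(c-\tilde u)^\top H(z)\ge\varepsilon\|z-\tilde u\|^2-\|H(z)\|\,\|c-z\|$. By (3), $(c-\tilde u)^\top\nu\ge\|c-z\|$. These two inequalities yield (6).

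Again by (3), $(\bar z-\tilde u)^\top(z-H(z)-\bar z)\ge0$. Adding (8) with $u=\bar z$ gives $(\bar z-\tilde u)^\top e(c)\ge\varepsilon\|\bar z-\tilde u\|^2$, and (7) follows. ∎

**Remark 3.1.** The residual $e$ is that of Tseng [4]. Adding a normal vector scaled by $\|H(z)\|$ is an exact penalty device, used for example in [21]. Because of it, $U$ need not have an interior point.

The inner method moves along $-v$ in a variable metric.

**Algorithm 3.1** (input $\varepsilon,\delta$; output $\hat u(\varepsilon,\delta)$)

**Step 0:** Set $\rho=1+\|H(u^0)\|/\delta$, $c=u^0$ and $E=\rho^2I$.

**Step 1:** If $\|c-u^0\|>\rho$, set $v=c-u^0$ and go to Step 3.

**Step 2:** If $\|e(c)\|\le\delta^3$, return $\hat u(\varepsilon,\delta)=\bar z$. Otherwise set $v=v(c)$.

**Step 3:** Replace $(c,E)$ by $(c^+,E^+)$ from (5), and go to Step 1.

**Lemma 3.2.** Algorithm 3.1 terminates, and

$$\|\hat u(\varepsilon,\delta)-u(\varepsilon,\delta)\|\le\delta^2. \tag{9}$$

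If the data are semialgebraic, there is a constant $K$, depending only on the format, with the following property. For all sufficiently small $\delta$ and all $\varepsilon\in[\delta,1/4]$, the algorithm makes at most $K\ln(1/\delta)$ oracle calls.

*Proof.* On termination, (9) follows from (7) and $\delta\le\varepsilon$.

The radius $\rho$ does not depend on $\varepsilon$. Let $\mathcal B$ be the closed ball with center $u^0$ and radius $\rho$. By (8) with $u=u^0$, we have $\|\tilde u-u^0\|\le\rho-1$. So $\mathcal B$ contains the unit ball around $\tilde u$.

Let $G$ be the maximum of $\|H(u)\|$ over $u\in U\cap\mathcal B$ and $\varepsilon\in[\delta,1/4]$. The residual $e$ is jointly continuous in $(c,\varepsilon)$. Hence there is a largest $h\in(0,1]$ such that $\|e(c)-e(c')\|\le\delta^3$ whenever $c,c'\in\mathcal B$, $\|c-c'\|<h$ and $\varepsilon\in[\delta,1/4]$. Put

$$\sigma=\frac{\delta h^2}{8G+4}\le1 .$$

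We claim that at every update $v\neq0$ and the half-space $\{u\mid v^\top(u-c)\le0\}$ contains the ball of radius $\sigma$ around $\tilde u$.

If $v$ comes from Step 1, the half-space contains all of $\mathcal B$. If $v$ comes from Step 2, then $c\in\mathcal B$, and hence $z\in\mathcal B$ and $\|v\|\le2G+1$. The stopping test failed and $e(\tilde u)=0$, so $\|c-\tilde u\|\ge h$. Thus $\|z-\tilde u\|\ge h/2$ or $\|c-z\|\ge h/2$. In both cases (6) gives

$$(c-\tilde u)^\top v\ge\delta h^2/4=(2G+1)\sigma,$$

which proves the claim.

By Lemma 2.4, all the ellipsoids contain this ball. Comparing volumes shows that there are at most

$$2d(d+1)\ln(\rho/\sigma)$$

updates. Each execution of Step 2 uses at most four oracle calls.

For semialgebraic data, $\rho$, $G$ and $h$ are functions of $\delta$ alone, defined by first-order formulas in the data. By Lemma 2.3, $\rho/\sigma\le\delta^{-q}$ for small $\delta$, with $q$ depending only on the format. ∎

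The next lemma describes $u(\varepsilon,\delta)$ as $\delta\to0$. For $\varepsilon\ge0$, let $S_\varepsilon$ be the solution set of VI$(F_\varepsilon,\bar\Omega)$, so that $S_0=S$.

**Lemma 3.3.** Let $u_i=u(\eta_i,\delta_i)$, where $\delta_i\to0$ and $\eta_i\to\varepsilon\ge0$.

(1) Every cluster point of $\{u_i\}$ belongs to $S_\varepsilon$, and in particular to $\bar\Omega$.

(2) If $S_\varepsilon$ is nonempty and bounded, then $\{u_i\}$ is bounded.

*Proof.* Let $v\in\bar\Omega$. Test the inequality defining $u_i$ at $v$, and use (4) and monotonicity. This gives

$$(u_i-v)^\top F_{\eta_i}(v)+\delta_i^{-1}\|M(u_i-v)\|^2\le0. \tag{10}$$

(1) Let $u_i\to\bar u$ along a subsequence. Multiply the inequality defining $u_i$ by $\delta_i$ and pass to the limit. The result is (4) for $\bar u$, so $\bar u\in\bar\Omega$. By (10), $(v-\bar u)^\top F_\varepsilon(v)\ge0$ for every $v\in\bar\Omega$. Lemma 2.1 gives $\bar u\in S_\varepsilon$.

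(2) Fix $v^*\in S_\varepsilon$. Suppose that along a subsequence $\|u_i\|\to\infty$ and $(u_i-v^*)/\|u_i-v^*\|\to\zeta$. Since $U$ is closed and convex, $v^*+t\zeta\in U$ for all $t\ge0$.

Taking $v=v^*$ in (10) and dividing by $\delta_i^{-1}\|u_i-v^*\|^2$ shows that $M\zeta=0$. Therefore $v^*+t\zeta\in\bar\Omega$. For any $v\in\bar\Omega$, dividing (10) by $\|u_i-v^*\|$ shows that $\zeta^\top F_\varepsilon(v)\le0$. Hence

$$(v-v^*-t\zeta)^\top F_\varepsilon(v)\ge0,\quad\forall v\in\bar\Omega,\ t\ge0.$$

By Lemma 2.1, $S_\varepsilon$ contains a ray, which is a contradiction. ∎

If $\bar\Omega\ne\emptyset$ and $\varepsilon>0$, then $S_\varepsilon$ is a single point $u_\varepsilon$, and Lemma 3.3 gives

$$\lim_{\delta\downarrow0}u(\varepsilon,\delta)=u_\varepsilon. \tag{11}$$

If $S\neq\emptyset$, then Lemma 2.2 gives, with $u^\dagger=P_S(u^0)$,

$$\|u_\varepsilon-u^0\|\le\|u^\dagger-u^0\|,\qquad \lim_{\varepsilon\downarrow0}u_\varepsilon=u^\dagger. \tag{12}$$

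So the iterated limit is always a solution. The difficulty is to replace it by one sequence, because the speed in (11) is unknown. The outer method does this with $\varepsilon_k=2^{-2^k}$, $k\ge1$.

**Algorithm 3.2**

**Step 0:** Choose $u^0\in U$. Set $l=0$ and $k=1$. Let the registers $a_1,a_2,\dots$ be empty.

**Step 1:** Try $p=1,\dots,k$ in turn, until $\hat u=\hat u(\varepsilon_k,\varepsilon_k^p)$ satisfies $\|\hat u-u^0\|\le k$. If such a $p$ is found and also $\|\hat u-u^0\|\le l$, set

$$u^k=\hat u,\qquad(\eta_k,\delta_k)=(\varepsilon_k,\varepsilon_k^p),$$

and go to Step 3.

**Step 2:** Increase $l$ by one. Find the least $j\ge1$ such that $a_j$ is empty or $\|\hat u(\varepsilon_j,\varepsilon_k)-a_j\|>\varepsilon_j$. Set

$$u^k=a_j=\hat u(\varepsilon_j,\varepsilon_k),\qquad(\eta_k,\delta_k)=(\varepsilon_j,\varepsilon_k).$$

**Step 3:** Set $\lambda^k=(b-Mu^k)/\delta_k$ and $w^k=(u^k,\lambda^k)$. Increase $k$ by one and go to Step 1.

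At most $k-1$ registers are filled before iteration $k$. Hence $j\le k$ in Step 2, and every call to Algorithm 3.1 has $\delta\le\varepsilon$. In all cases

$$\|u^k-u(\eta_k,\delta_k)\|\le\delta_k^2,\qquad \delta_k\le\varepsilon_k\to0. \tag{13}$$

**Remark 3.2.** Step 1 looks for a penalty exponent that keeps the path bounded. Step 2 is a safeguard for problems on which no such exponent is found. Its rule of revising the first stored value that proves inaccurate is borrowed from the finite injury arguments of computability theory [22].

**Lemma 3.4.** Suppose that $\bar\Omega\ne\emptyset$. Then $\eta_k\to0$. If Step 2 is executed infinitely often, every register receives a final value $a_j^*$, and $\|a_j^*-u_{\varepsilon_j}\|\le\varepsilon_j$.

*Proof.* If Step 2 is executed finitely often, then $\eta_k=\varepsilon_k$ for large $k$. Assume that it is executed infinitely often, and fix $j$.

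By (9) and (11), $\hat u(\varepsilon_j,\varepsilon_k)\to u_{\varepsilon_j}$ as $k\to\infty$. From some iteration on, any two of these points are within $\varepsilon_j$ of each other. After that, $a_j$ is written at most once. So each index is selected finitely often, the selected indices tend to infinity, and $\eta_k\to0$.

Step 2 selects the least admissible index. Hence, in all its sufficiently late executions, $a_j$ holds its final value and $\|\hat u(\varepsilon_j,\varepsilon_k)-a_j^*\|\le\varepsilon_j$. Letting $k\to\infty$ along these executions gives the bound. ∎

**Theorem 3.1.** Under the Assumptions, Algorithm 3.2 has the following properties.

(1) Every cluster point of $\{u^k\}$ belongs to $S$, and $\{u^k\}$ has a cluster point if and only if $S\ne\emptyset$.

(2) If $S$ is nonempty and bounded, then $\operatorname{dist}(u^k,S)\to0$.

(3) If $W^*\ne\emptyset$, then the whole sequence $\{w^k\}$ converges to $w^\dagger=P_{W^*}(w^0)$.

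*Proof.* (1) Let $u^k\to\bar u$ along a subsequence, which we refine so that $\eta_k$ converges. By (13) and Lemma 3.3(1), $\bar u\in\bar\Omega$. Lemma 3.4 now applies and gives $\eta_k\to0$. Hence $\bar u\in S_0=S$.

Conversely, let $S\ne\emptyset$. If Step 2 is executed finitely often, then $l$ is eventually constant and $\|u^k-u^0\|\le l$ for large $k$. So a cluster point exists. Otherwise, Lemma 3.4 and (12) give $a_j^*\to u^\dagger$. The points $a_j^*$ are iterates with distinct indices, so $u^\dagger$ is a cluster point.

(2) By Lemma 3.4, (13) and Lemma 3.3(2), the sequence $\{u^k\}$ is bounded. Now apply (1).

(3) The mapping $Q$ is continuous and monotone. Substitution shows that

$$w(\varepsilon)=\big(u(\varepsilon,\varepsilon),\ (b-Mu(\varepsilon,\varepsilon))/\varepsilon\big)$$

solves VI$(Q+\varepsilon(\cdot-w^0),W)$. By Lemma 2.2, $w(\varepsilon)\to w^\dagger$, and

$$\|\hat u(\varepsilon_k,\varepsilon_k)-u^0\|\le L:=\|w^\dagger-w^0\|+1 .$$

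For $k\ge L$, Step 1 therefore finds $p=1$, and Step 2 is executed only while $l<L$. Each execution increases $l$, so there are finitely many. For large $k$ we thus have $\eta_k=\delta_k=\varepsilon_k$, and (13) yields

$$\|w^k-w(\varepsilon_k)\|\le\varepsilon_k^2+\|M\|\varepsilon_k. \tag{14}$$

Hence $w^k\to w^\dagger$. ∎

Part (3) is the conclusion of [1]. Part (2) is analogous to the results for convex programs in [8–10]. Part (1) requires neither a multiplier nor a bounded solution set.

Let $u^{[N]}$ and $w^{[N]}$ denote the most recent iterates of Algorithm 3.2 after $N$ oracle calls. The count includes all calls made in Algorithm 3.1 and in rejected trials.

**Theorem 3.2.** Suppose that the Assumptions hold, the data are semialgebraic, and $S\ne\emptyset$. Then there are $u^*\in S$, $C>0$ and $\kappa\in(0,1)$ such that

$$\|u^{[N]}-u^*\|\le C\kappa^N,\quad\forall N\ge0. \tag{15}$$

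The factor $\kappa$ depends only on the format, while $C$ depends on the instance and on $u^0$. If in addition $W^*\ne\emptyset$, the same bound holds for $\|w^{[N]}-w^\dagger\|$.

*Proof.* Every function of $\varepsilon$ used below is defined by a first-order formula in the data, so Lemma 2.3 applies to it.

*(i) Some polynomial path is bounded.* For $0<\varepsilon<1/4$ let

$$\bar\delta(\varepsilon)=\sup\{t\in(0,\varepsilon]\mid \|u(\varepsilon,\delta)-u_\varepsilon\|\le1\ \text{ for all }\delta\in(0,t)\}.$$

This function is positive by (11). By Lemma 2.3, there is an integer $p_0\geq1$, depending only on the format, such that $\bar\delta(\varepsilon)>\varepsilon^{p_0}$ for small $\varepsilon$. For such $\varepsilon$, (12) gives

$$\|u(\varepsilon,\varepsilon^{p_0})-u^0\|\le\|u^\dagger-u^0\|+1 .$$

Let $p^*\le p_0$ be the least positive integer for which $u(\varepsilon,\varepsilon^{p^*})$ is bounded as $\varepsilon\downarrow0$.

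*(ii) The algorithm identifies $p^*$.* For $p<p^*$, the function $\|u(\varepsilon,\varepsilon^p)-u^0\|$ is unbounded near $0$. By Lemma 2.3, it is asymptotic to $c\varepsilon^{-\alpha}$ with $c,\alpha>0$. At $\varepsilon=\varepsilon_k$ it therefore exceeds $k+1$ for large $k$, and by (9) Step 1 rejects $p$.

On the other hand, $\|\hat u(\varepsilon_k,\varepsilon_k^{p^*})-u^0\|$ is bounded by a constant $L$. So Step 1 finds $p^*$ for all large $k$. From then on, Step 2 is executed only while $l<L$, hence finitely often. Consequently there is $k_0$ such that, for $k\ge k_0$, Step 2 is skipped and

$$u^k=\hat u(\varepsilon_k,\varepsilon_k^{p^*}).$$

*(iii) The error.* By Lemma 2.3, each coordinate of the bounded curve $u(\varepsilon,\varepsilon^{p^*})$ has a limit as $\varepsilon\downarrow0$. The limit point $u^*$ lies in $S$ by Lemma 3.3(1).

Apply Lemma 2.3 to $\|u(\varepsilon,\varepsilon^{p^*})-u^*\|$, treating the entries of $u^*$ as coefficients. This function tends to zero, so it vanishes near $0$ or has a positive exponent. Since $p^*\le p_0$, there is $\alpha_0\in(0,1]$, depending only on the format, such that the function is $O(\varepsilon^{\alpha_0})$. With (9), we obtain

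$$\|u^k-u^*\|\le C_1\varepsilon_k^{\alpha_0}=C_12^{-\alpha_02^k},\quad\forall k\ge0, \tag{16}$$

where $C_1$ is chosen large enough to cover the initial iterates.

If $W^*\ne\emptyset$, then $p^*=1$. The same argument applied to $\|w(\varepsilon)-w^\dagger\|$, together with (14), gives (16) for $\|w^k-w^\dagger\|$, after decreasing $\alpha_0$ and increasing $C_1$ if necessary.

*(iv) The cost.* For large $k$, iteration $k$ runs Algorithm 3.1 only with $\delta=\varepsilon_k^p$, $p\le p^*$. By Lemma 3.2, it makes at most

$$\sum_{p=1}^{p^*}Kp\ln(1/\varepsilon_k)\le K_12^k,\qquad K_1=Kp_0^2,$$

oracle calls. Hence there is a constant $N_0$ such that, for every $k$, the first $k$ iterations make at most $N_0+K_12^{k+1}$ calls.

If $u^{[N]}=u^k$, then iteration $k+1$ has not finished, so $N\le N_0+K_12^{k+2}$. Substituting $2^k\ge(N-N_0)/(4K_1)$ into (16) proves (15), with

$$\kappa=2^{-\alpha_0/(4K_1)},\qquad C=C_1\kappa^{-N_0}.$$

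Both $\alpha_0$ and $K_1$ depend only on the format. ∎

**Remark 3.3.** Semialgebraicity enters only through Lemma 2.3. That lemma holds, with real exponents, in every polynomially bounded o-minimal structure [20]. So (15) also holds for data definable in such a structure, for example globally subanalytic data, with $\kappa$ allowed to depend on the instance.

## IV. Examples and limitations

In this section $Y=\{0\}\subset R$, $g=0$, $B=0$ and $b=0$, and we omit $y$.

**Problem 4.1.** Consider the semidefinite program

$$\min x_1\quad\text{s.t.}\quad x_3=0,\quad x\in X=\{x\in R^3\mid x_2,x_3\ge0,\ x_2x_3\ge x_1^2\}.$$

Here $f=(1,0,0)^\top$, and $S=\Omega=\{(0,t,0)\mid t\ge0\}$. For every $\lambda$, the function $x_1-\lambda x_3$ is negative at $(-1,1/s,s)$ for small $s>0$. Since $X$ is a cone, the dual value is $-\infty$ and $W^*=\emptyset$. The theorem of [1] does not apply.

With $u^0=0$, the point $u(\varepsilon,\delta)$ minimizes $x_1+\frac\varepsilon2\|x\|^2+\frac1{2\delta}x_3^2$ over $X$. Minimizing first over $x_2$ and $x_3$ gives

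$$x_1=-\frac1{\varepsilon+2\sqrt{\varepsilon^2+\varepsilon/\delta}},\qquad x_2=|x_1|\Big(1+\frac1{\varepsilon\delta}\Big)^{1/4},\qquad x_3=\frac{x_1^2}{x_2}.$$

For $\delta=\varepsilon$, which is ordinary Tikhonov regularization of (2), we get $x_1\to-1/2$ and $x_2\to\infty$. This path stays away from $S$. For $\delta=\varepsilon^2$, still $x_2\to\infty$. For $\delta=\varepsilon^3$, the path tends to $(0,1/2,0)\in S$. So $p^*=3$, and Algorithm 3.2 converges R-linearly to this solution.

**Problem 4.2.** Let $x=(\xi,\tau,s)\in R^2\times R\times R$. Minimize $\xi_1$ subject to $s=0$ and $x\in X$, where the closed convex set $X$ is accessible only through $P_X$.

A *method* chooses its $k$-th query to $P_X$ as a Borel function of a random seed and the previous answers. After the $k$-th answer it outputs $x^k$, chosen in the same way. Deterministic methods are included.

Zhang et al. [23] proved that zero-respecting methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps. The following asymptotic statement shows that Theorem 3.2 needs some restriction on the sets, and that Theorem 3.1(2) needs its boundedness hypothesis.

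**Theorem 4.1.** For every method for Problem 4.2, both of the following hold.

(1) There is a compact convex $X$ with $\Omega\ne\emptyset$ on which $\{x^k\}$ converges to a point of $S$ with probability less than $3/4$.

(2) There is a closed convex $X$ with $\Omega\neq\emptyset$ and $S\ne\emptyset$ on which $\operatorname{dist}(x^k,S)\to0$ with probability less than $3/4$.

*Proof.* Let $C_1\supseteq C_2\supseteq\cdots$ be closed convex subsets of $R^2$ containing the origin, to be specified below. For a non-dyadic $\tau^*\in(0,1)$, let $I_j$ be the closed dyadic interval of length $2^{-j}$ containing $\tau^*$. Put

$$\psi(\tau)=\sup_{j\ge1}2^{-j}\operatorname{dist}(\tau,I_j).$$

Since $\tau^*$ is interior to every $I_j$, we have $\psi(\tau^*+t)=o(|t|)$. For a finite or infinite sequence $\gamma$ of positive rationals, define

$$X(\gamma)=\{(\xi,\tau,s)\in C_1\times[0,1]^2\mid s\ge\psi(\tau),\ s\ge\gamma_i\operatorname{dist}(\xi,C_i)\text{ for all }i\}.$$

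Its feasible set is $(\bigcap_iC_i)\times\{\tau^*\}\times\{0\}$, with $i$ ranging over the indices of $\gamma$. Define $X_J(\gamma)$ in the same way, keeping only the terms $j\le J$ in $\psi$.

*(i) Choice of $\tau^*$.* As $\tau^*$, $J$ and the finite sequence $\gamma$ vary, there are only countably many sets $X_J(\gamma)$. The $\tau$-coordinates of the queries made on them form a countable family of random variables. Choose a non-dyadic $\tau^*$ that is an atom of none of these variables. Then, almost surely, no such query has $\tau$-coordinate $\tau^*$.

We claim that, for finite $\gamma$, almost surely every answer on $X(\gamma)$ has $s>0$. Let $(\xi,\tau,s)$ be the projection of a query $q$ onto $X(\gamma)$.

- If $s>0$, then $X(\gamma)$ and $X_J(\gamma)$ coincide near this point once $2^{-J}<s$. By convexity, the point is also the projection of $q$ onto $X_J(\gamma)$.
- If $s=0$, then $\tau=\tau^*$, and $(\xi,\tau^*+t,\psi(\tau^*+t))\in X(\gamma)$ for small $|t|$. Inequality (3) gives $(q_\tau-\tau^*)t+o(|t|)\le0$ for both signs of $t$. Hence $q_\tau=\tau^*$.

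Suppose that the first $k-1$ answers have $s>0$. By the first observation, the $k$-th query is also made on $X_J(\gamma)$ for large $J$, so its $\tau$-coordinate is not $\tau^*$. By the second, the $k$-th answer has $s>0$. The claim follows by induction.

*(ii) Choice of $\gamma$.* Suppose that the method succeeds, in the sense of (1) or (2), with probability at least $3/4$ on every $X(\gamma)$. Let $O_i\subset R^2$ be an open set containing all points within some fixed positive distance of the minimizers of $\xi_1$ over $C_i$.

Put $\gamma_1=1$ and $k_0=0$. Given $X^i=X(\gamma_1,\dots,\gamma_i)$, use Fatou's lemma to choose $k_i>k_{i-1}$ such that, on $X^i$, we have $\xi^{k_i}\in O_i$ with probability at least $0.72$. By (i), there is a rational $\gamma_{i+1}\in(0,\gamma_i]$ such that, with probability at least $0.98$, the first $k_i$ answers on $X^i$ satisfy $s\ge\gamma_{i+1}\|\xi\|$.

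Let $X^\infty=X(\gamma_1,\gamma_2,\dots)\subseteq X^i$. Since $\operatorname{dist}(\xi,C_j)\le\|\xi\|$ for all $j$, those answers belong to $X^\infty$. They are therefore also the projections onto $X^\infty$, and the two runs agree through step $k_i$. Thus, on $X^\infty$, each event $\mathcal A_i=\{\xi^{k_i}\in O_i\}$ has probability at least $0.7$.

*(iii) Choice of $C_i$.* For (1), take

$$C_i=\{\xi\in[-1,1]^2\mid\xi_1\ge-4^{-i}(2+(-1)^i\xi_2)\},\qquad O_i=\{\xi\mid(-1)^i\xi_2>1/2\}.$$

The sets $C_i$ are nested, and the unique minimizer of $\xi_1$ over $C_i$ has $\xi_2=(-1)^i$. Each event $\mathcal A_i\cap\mathcal A_{i+1}$ has probability at least $0.4$. So with probability at least $0.4$ infinitely many of them occur, and then $\{\xi_2^k\}$ diverges. This contradicts success on $X^\infty$.

For (2), take

$$C_i=\{\xi\mid\xi_1\ge-1,\ \xi_2\ge0,\ i\xi_1+\xi_2\ge0\},\qquad O_i=\{\xi\mid\xi_1<-1/2\}.$$

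The minimum of $\xi_1$ is $-1$ on each $C_i$ and $0$ on $\bigcap_iC_i=R^2_+$, and it is attained in each case. With probability at least $0.7$ infinitely many $\mathcal A_i$ occur. On $X^\infty$ we then have $\operatorname{dist}(x^k,S)\ge1/2$ infinitely often, which is again a contradiction. ∎

## V. Conclusion

For continuous monotone structured variational inequalities, a method based on projections and function values does not need a Lagrange multiplier. Solvability alone gives subsequential convergence, with every cluster point a solution, and Theorem 4.1 shows that convergence of the whole sequence cannot be guaranteed in this generality. For solvable semialgebraic problems, the same method converges R-linearly, with a factor determined by the format.

These results are theoretical, and no numerical experiments are reported. The method stores a $d\times d$ matrix, assumes exact arithmetic and uses very small parameters. The factor $\kappa$ is not explicit and may be very close to one. Estimating it for particular classes, such as semidefinite programs, is a natural next question.
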